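# Exact Growth Conditions for Strong Consistency of the Bayesian Scoring Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian scoring criterion is known to be strongly consistent for discrete Bayesian networks of fixed size. We determine how fast the network may grow with the sample. The BDeu score is maximized over all directed acyclic graphs, with no known ordering and no bound on the number of parents. For a class of sparse networks we give an exact integral test for strong consistency, and a different exact condition for consistency in probability. For example, with $n$ observations of $n^{1/4}(\log n)^\beta$ binary variables, the criterion is strongly consistent if and only if $\beta<-3/4$, and consistent if and only if $\beta<1/4$. We also prove a uniform law of the iterated logarithm for the Bayes factors, and show that fixed beta priors can fail once the number of nodes is of order $\log n$.

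**Keywords:** Bayesian networks, strong consistency, BDeu, high-dimensional model selection, law of the iterated logarithm

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table for each node. When the graph is unknown, it is commonly estimated by maximizing the marginal likelihood of the data, also called the *Bayesian scoring criterion*. The criterion is *consistent* if it finds the right structure with probability tending to one. It is *strongly consistent* if, along almost every infinite sample, it errs only finitely often.

For a fixed number of nodes, consistency follows from Haughton (1988) and Geiger et al. (2001); see Chickering (2002). Slobodianik, Zaporozhets and Madras (2009, Theorem 5) proved strong consistency for binary variables with beta priors, and found the rates. Almost surely, the log Bayes factor of two models is $Cn+O(\sqrt{n\log\log n})$ if only one of them includes the true distribution. If both do, it is half the difference of their dimensions times $\log n$, up to $O(\log\log n)$. Suzuki (2006) treats strong consistency of penalized likelihood criteria, again in fixed dimension. Slobodianik et al. point out that their method needs a network of fixed size. Removing that restriction is the purpose of this paper.

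For growing networks, the guarantees we know of hold in probability. Brenner and Sontag (2013) obtain polynomial sample bounds for a modified score on binary networks of bounded in-degree. For Gaussian DAGs, van de Geer and Bühlmann (2013), Nandy et al. (2018) and Zhou and Chang (2023) give sufficient conditions, using tuned penalties or restricted search spaces. The extended BIC of Chen and Chen (2008) accounts for the number of candidate models. Its analysis for decomposable Gaussian graphs by Foygel and Drton (2010) already contains the exponent $1/4$, in a sufficient condition. Reale et al. (2026) give conditions for consistency and for overfitting in structural vector autoregressions.

Here we give conditions that are both necessary and sufficient, for the exact Bayesian score maximized over all DAGs. We also make the two expansions of Slobodianik et al. uniform over growing networks with any finite alphabet, and identify the exact constant in the second remainder. Unlike in the fixed-size theory, consistency and strong consistency now have different thresholds, and the choice of parameter prior matters.

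Section 2 gives notation, assumptions and examples. Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2. Background

For a DAG $m$, let $\mathrm{Pa}_m(i)$ be the set of parents of node $i$, and let $|m|$ be the number of arcs. A *root* is a node without parents. A path $i-w-j$ is an *unshielded triple* if $i$ and $j$ are not adjacent, and it is a *collider* if $i\to w\leftarrow j$. Two DAGs are (Markov) *equivalent* if they have the same adjacencies and the same unshielded colliders. Put

$$\mathcal S(m)=\{S:\ i\in S\subseteq\{i\}\cup \mathrm{Pa}_m(i)\text{ for some }i\}.$$

The node $i$ is determined by $S$ and is called its *sink*. The indicator of $\mathcal S(m)$ is the characteristic imset of Hemmecke et al. (2012). They show that $m$ and $m'$ are equivalent if and only if $\mathcal S(m)=\mathcal S(m')$. For a set function $f$, write $\tilde f(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(T)$. By Möbius inversion, for $i\notin T$,

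$$f(T\cup\{i\})-f(T)=\sum_{i\in S\subseteq T\cup\{i\}}\tilde f(S).\tag{1}$$

The variables $\xi_1,\xi_2,\dots$ take values in $\{1,\dots,r\}$, where $r\ge2$. We set $\kappa=(r-1)^2$. The dimension of a DAG is

$$\dim m=\sum_i(r-1)r^{|\mathrm{Pa}_m(i)|}=\sum_{S\in\mathcal S(m)}(r-1)^{|S|}.$$

The true network is a finite or infinite DAG $m_*$ on the nodes $1,2,\dots$, with every arc pointing to the larger label. Its tables define the distribution $P$. Let $X_1,X_2,\dots$ be independent with law $P$. The data $D_n$ consist of the first $N_n$ coordinates of $X_1,\dots,X_n$. Throughout, $N_n\ge2$ is nondecreasing and $\sup_n N_{2n}/N_n<\infty$. This allows constant $N_n$ as well as growth like any power of $n$. We also write $m_*$ and $P$ for their restrictions to the nodes in use.

We write $P_S$ for the law of $\xi_S=(\xi_i)_{i\in S}$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $\mathrm{KL}$. Let $P_m=\prod_iP(\xi_i\mid\xi_{\mathrm{Pa}_m(i)})$. We say that $m$ *includes* $P$ if $P_m=P$.

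**Definition 1** *We use the following conditions on the true network.*

- **(A1)** *Each node has at most $\Delta$ neighbours, where $\Delta\ge1$, and each table entry is at least $\eta>0$.*
- **(A2)** *For each $K$ there is $\delta_K>0$ such that $I(\xi_i;\xi_j\mid\xi_S)\ge\delta_K$ whenever $|S|\le K$, $i,j\notin S$, and one of the following holds in $m_*$: the nodes $i,j$ are adjacent; they are the ends of an unshielded collider whose middle node is in $S$; or they are the ends of an unshielded non-collider whose middle node is not in $S$.*
- **(A3)** $\sup_iH(\xi_i)<\log r$.
- **(A4)** *For some $c>0$ and all large $n$, at least $\max(2,cN_n)$ of the first $N_n$ nodes are roots.*

Condition (A2) is a discrete variant of restricted strong faithfulness (Uhler et al., 2013). It concerns only nodes at distance one or two, so dependence between distant nodes may be arbitrarily weak. Condition (A4) is used only to show that our bounds are sharp.

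For example, take any finite network with positive tables, a faithful distribution and no uniformly distributed variable. A sequence of independent copies of it satisfies (A1)–(A4). A connected infinite network satisfying (A1)–(A3) appears in the proof of Theorem 6.

We allow a structure prior proportional to $\pi_n^{|m|}$, where $\pi_n\in(0,1]$ is nonincreasing and $\inf_n\pi_{2n}/\pi_n>0$. The choice $\pi_n=1$ gives the plain Bayesian scoring criterion.

**Definition 2** *Let $\mathcal E_n$ be the event that every maximizer of $\pi_n^{|m|}\,\mathtt{score}(D_n|m)$, over all DAGs on $\{1,\dots,N_n\}$, is equivalent to $m_*$. The criterion is **consistent** if $\Pr(\mathcal E_n)\to1$. It is **strongly consistent** if almost surely $\mathcal E_n$ holds for all large $n$.*

## 3. Results

Unless stated otherwise, we use the BDeu score with a fixed equivalent sample size $\alpha>0$ (Heckerman et al., 1995). The rows of the tables have independent Dirichlet priors, and at node $i$ all Dirichlet parameters equal $\alpha r^{-|\mathrm{Pa}_m(i)|-1}$. Let $n_x$ be the number of observations with $\xi_S=x$, and put

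$$F_n(S)=\log\left[\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_x\frac{\Gamma(\alpha r^{-|S|}+n_x)}{\Gamma(\alpha r^{-|S|})}\right],\qquad F_n(i\mid S)=F_n(S\cup\{i\})-F_n(S).$$

Then

$$\log\mathtt{score}(D_n|m)=\sum_iF_n(i\mid \mathrm{Pa}_m(i))=\sum_{S\in\mathcal S(m)}\tilde F_n(S).\tag{2}$$

Our main result is expressed through the sequence

$$\lambda_n=\pi_nN_n^2\left(\frac{\log n}{n}\right)^{\kappa/2}.$$

**Theorem 3** *Assume (A1)–(A3).*

1. *If $\sum_n\lambda_n/n<\infty$, the criterion is strongly consistent.*
2. *If $\lambda_n=o(\log n)$, the criterion is consistent.*

*If (A4) also holds, then each of these conditions is necessary as well.*

**Corollary 4** *Assume (A1)–(A4). Let $\pi_n=1$ and $N_n\asymp n^{\kappa/4}(\log n)^\beta$. The criterion is strongly consistent if and only if $\beta<-(\kappa+2)/4$. It is consistent if and only if $\beta<(2-\kappa)/4$.*

Between these two thresholds the error probability tends to zero, yet errors occur infinitely often. For $r\ge4$, the plain criterion is strongly consistent even with $n^2$ variables.

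Condition (A3) cannot simply be dropped. Let the variables be independent with $\xi_1$ uniform, let $\pi_n=1$, and let $N_n\ge C\log n$ with $C$ large. Make all other nodes parents of node 1. Almost surely for large $n$, the observed parent configurations are all distinct, so the local log score is $-n\log r$. This exceeds $F_n(1\mid\emptyset)=-n\log r-\frac{r-1}2\log n+O(\log\log n)$. The same mechanism was found by Csiszár and Shields (2000) in Markov order estimation.

The next theorem gives the rates. Let $\mathcal M_{n,K}$ be the set of DAGs on $\{1,\dots,N_n\}$ with at most $K$ parents per node. For $m\in\mathcal M_{n,K}$, let $s(m)$ be the number of pairs that are adjacent in $m$ but not in $m_*$. Put

$$L_n=2\log N_n+\log\log n,\qquad \mathcal R_n(m)=\frac{\dim m-\dim m_*}{2}\log n-\log\frac{\mathtt{score}(D_n|m_*)}{\mathtt{score}(D_n|m)}.$$

**Theorem 5** *Assume (A1) and fix $K\ge\Delta$. The following statements hold almost surely. The first two are uniform in $m_1,m_2\in\mathcal M_{n,K}$, with $h=|\mathcal S(m_1)\,\triangle\,\mathcal S(m_2)|$.*

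1. *With $C_{m_1,m_2}=\mathrm{KL}(P\|P_{m_1})-\mathrm{KL}(P\|P_{m_2})$, which is positive if $m_2$ includes $P$ and $m_1$ does not,*
$$\log\frac{\mathtt{score}(D_n|m_2)}{\mathtt{score}(D_n|m_1)}=C_{m_1,m_2}\,n+O\big(h\sqrt{nL_n}\big).$$
2. *If both $m_1$ and $m_2$ include $P$, then*
$$\log\frac{\mathtt{score}(D_n|m_2)}{\mathtt{score}(D_n|m_1)}=\frac{\dim m_1-\dim m_2}{2}\log n+O(hL_n).$$
3. *If (A2) holds, then*
$$\limsup_{n\to\infty}\ \max_{m\in\mathcal M_{n,K},\ s(m)\ge1}\ \frac{\mathcal R_n(m)}{s(m)\,(2\log N_n+\log\log n)}\le1,$$
*with equality if (A4) also holds.*

*Parts 1 and 2 remain true, with $N_n$ in place of $h$, for any independent Dirichlet priors whose parameters lie in a compact subset of $(0,\infty)$.*

For constant $N_n$ and $r=2$, parts 1 and 2 are the almost sure expansions of Slobodianik et al. for positive $P$. (Their proof also uses positivity.) Part 3 says that the worst fluctuation in favour of a competitor is $L_n$ per spurious edge, however many parameters that edge brings.

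Theorem 3, in contrast, does not extend to general priors.

**Theorem 6** *Let $r=2$, fix $\beta>0$, and give the table rows independent $Beta(\beta,\beta)$ priors.*

1. *Under (A1) and (A2), if $N_n=o(\log n)$ and $\pi_n=1$, then maximization over $\mathcal M_{n,K}$ is strongly consistent for each $K\ge\Delta$.*
2. *There is a network satisfying (A1)–(A3) with the following property. For every sequence $\pi_n$ as in Section 2 there is $C$ such that, if $N_n\ge C\log n$, then almost surely for all large $n$ no maximizer is equivalent to $m_*$. This remains true for maximization over $\mathcal M_{n,K}$ with $K\ge2$.*

The case $\beta=1$ is the score of Cooper and Herskovits (1992).

## 4. Conclusion

Under (A1)–(A4), the single sequence $\lambda_n$ decides both consistency and strong consistency. The obstruction is a spurious edge between two roots, and the main work is to show that all other DAGs together are no more dangerous. A union bound with a loose power of $\log n$ would find the exponent $\kappa/4$ but not the integral test. We instead dominate each Bayes factor by a martingale whose mean has the correct order per spurious edge.

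For fixed networks, the parameter prior changes the log score by a bounded amount. In a large network these amounts accumulate. One spurious edge can allow a long chain of arcs to be reversed, and a prior that gives equivalent DAGs different scores may gain at every link. This is the mechanism behind Theorem 6.

We have not treated unbounded degrees in $m_*$, vanishing edge strengths or superpolynomial $N_n$. For networks with few roots our conditions remain sufficient, but they may not be necessary.

## Appendix A.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network, the prior, the sequences $N_n,\pi_n$ and on $K$, but not on $n$ or on the competing DAG. The constants $C_0,C_1,C_2$ do not depend on $K$. We write $Qf$ for the expectation of $f$ under $Q$, and $\hat P_n$ for the empirical distribution. We use Ville's inequality: a nonnegative martingale with mean $\mu$ ever reaches 1 with probability at most $\mu$.

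We work on a *block* $\nu\le n<2\nu$ with $\nu$ large, and put $N=N_{2\nu}$ and $L=L_{2\nu}$. There is a constant $a$ with $N\le\nu^a$ and $\pi_{2\nu}\ge\nu^{-a}$. On the block, $\lambda_n\asymp\lambda_\nu$ and $L=L_n+O(1)\le C\log\nu$. Also $L\to\infty$ as $\nu\to\infty$.

Extend each DAG on $N_n$ nodes to $N$ nodes by giving the new nodes their true parents. This preserves score ratios, differences of dimensions and of arc counts, spurious edges and equivalence. So all DAGs below have $N$ nodes.

By (A1) and the factorization of $P$, each value of $\xi_i$ has conditional probability at least $\eta_0=\eta^{\Delta+1}$ given all the other variables. The same then holds given any subset of them. Hence

$$\eta_0^{|S|}\le P_S(x)\le(1-\eta_0)^{|S|}.\tag{3}$$

Fix $K\ge\Delta$ and let $\varepsilon=\sqrt{(K+3)L/\nu}$. Let $\mathcal K$ be the compact convex set of distributions $Q$ on $\{1,\dots,r\}^N$ with $|Q_S(x)-P_S(x)|\le\varepsilon$ for all $x$ and all $|S|\le K+1$. Let $T_\nu$ be the event that $\hat P_n\in\mathcal K$ throughout the block. Hoeffding's maximal inequality gives

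$$\Pr(T_\nu^c)\le CN^{K+1}e^{-\nu\varepsilon^2}\le C(\log\nu)^{-2}.\tag{4}$$

Thus almost surely $T_{2^j}$ holds for all large $j$. On $T_\nu$, Stirling's formula gives, uniformly in $|S|\le K+1$,

$$F_n(S)=-nH(\hat P_{n,S})-\tfrac12(r^{|S|}-1)\log n+O(1).\tag{5}$$

For $Q,R\in\mathcal K$ and $|S|\le K+1$, Taylor's formula gives

$$\mathrm{KL}(Q_S\|R_S)=\frac12\sum_x\frac{(Q_S(x)-R_S(x))^2}{P_S(x)}+O(\varepsilon^3),\qquad\text{where }\varepsilon^3\le1/\nu.\tag{6}$$

Let $\psi_i$ be a vector of $r-1$ functions of $\xi_i$ which, together with the constant 1, form an orthonormal basis of $L^2(P_i)$. These functions are uniformly bounded by (3). Parseval's identity reads

$$\sum_{x,y}\frac{(Q_{ij}-R_{ij})^2(x,y)}{P_i(x)P_j(y)}=|(Q-R)\psi_i|^2+|(Q-R)\psi_j|^2+|(Q-R)(\psi_i\otimes\psi_j)|^2.\tag{7}$$

Put $Z_{ij}(n)=\sqrt n\,\hat P_n(\psi_i\otimes\psi_j)\in\mathbb R^\kappa$. If $\xi_i$ and $\xi_j$ are independent, their empirical mutual information equals $\mathrm{KL}(\hat P_{n,ij}\|P_{ij})-\mathrm{KL}(\hat P_{n,i}\|P_i)-\mathrm{KL}(\hat P_{n,j}\|P_j)$. For such pairs, (5)–(7) give, on $T_\nu$,

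$$\tilde F_n(\{i,j\})=\tfrac12|Z_{ij}(n)|^2-\tfrac\kappa2\log n+O(1).\tag{8}$$

The proofs proceed as follows. Lemma 7 handles large parent sets. Lemma 8 counts the ways in which a DAG can differ from $m_*$. Lemma 9 is the martingale bound, and Lemma 10 treats independent pairs. Theorems 3, 5 and 6 are then proved in turn.

**Lemma 7** *Assume (A1) and (A3). There is $B$, and for each $A>0$ there is $K\ge\Delta$, such that the following holds on $T_\nu$ outside an event of probability $O(1/\nu)$. For all $n$ in the block, all nodes $i$ and all $S\not\ni i$, with $q=|S|$:*

1. *If $q>B\log n$, then $F_n(i\mid S)<F_n(i\mid\emptyset)$.*
2. *If $K<q\le B\log n$, then*
$$F_n(i\mid S)+Aq\log n\ \le\ n\hat P_n\log P(\xi_i\mid\xi_S)\ \le\ -nH(\xi_i\mid\xi_S)+Cq\sqrt{n\log n}.$$

**Proof** It suffices to bound the failure probability by $O(n^{-2})$ for each $n$.

*Part 1.* Let $q_0=\lceil B\log n\rceil$, with $B$ so large that $n^2(1-\eta_0)^{q_0}\le e^{-1}$. Fix a set of $q_0$ nodes. Given the past, an observation repeats an earlier configuration on this set with probability at most $n(1-\eta_0)^{q_0}$. A union bound over the positions of the repetitions shows that $\sqrt n$ or more of them occur with probability at most $e^{-\sqrt n}$. There are $e^{O(\log^2n)}$ such sets. So we may assume that every $S$ with $q\ge q_0$ shows at least $n-\sqrt n$ distinct configurations.

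Now $e^{F_n(i\mid S)}$ is a product of predictive probabilities, and the first occurrence of each configuration contributes $1/r$. Hence $F_n(i\mid S)\le-(n-\sqrt n)\log r$. By (5), $F_n(i\mid\emptyset)=-nH(\xi_i)+o(n)$ uniformly in $i$. Part 1 follows from (A3).

*Part 2.* There are at most $n^{2aq}$ pairs $(i,S)$ with $|S|=q$. The second inequality therefore follows from Hoeffding's inequality.

For the first we use the standard Hellinger affinity bound (see, e.g., Barron and Cover, 1991). Let $\Lambda=\exp\{F_n(i\mid S)-n\hat P_n\log P(\xi_i\mid\xi_S)\}$, and let $\theta_x$ be the law of $\xi_i$ given $\xi_S=x$. Condition on the observed values of $\xi_S$. Markov's inequality for $\Lambda^{1/2}$ bounds the conditional probability of $\{\Lambda>n^{-Aq}\}$ by

$$n^{Aq/2}\prod_x\mathrm{aff}(n_x,\theta_x).\tag{9}$$

Here $\mathrm{aff}(l,\theta)\le1$ is the affinity $\sum\sqrt{pp'}$ between the law $p$ of $l$ draws from $\theta$ and the law $p'$ of $l$ draws from the Dirichlet mixture. We bound it in two ways.

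First, consider the event that the frequency of the symbol 1 is within $l^{-1/4}$ of $\theta_x(1)$. Its complement has $p$-probability at most $l^{-1/2}$. The prior density of the probability of the symbol 1 is bounded on $[\eta_0/2,1-\eta_0/2]$, uniformly in $q$. With Chebyshev's inequality, this shows that the event has $p'$-probability at most $Cl^{-1/4}$. Applying Cauchy–Schwarz on the event and on its complement gives $\mathrm{aff}(l,\theta_x)\le Cl^{-1/8}$.

Second, marginalization cannot decrease the affinity. So for $l\ge1$ it is at most the affinity between $\theta_x$ and the uniform law.

Suppose that $\eta_0^q\ge n^{-1/2}$. By the Chernoff bound, all $n_x\ge\sqrt n/2$ except with probability at most $\sqrt n\,e^{-\sqrt n/8}$. Then (9) is at most $n^{Aq/2-r^q/20}$. This is at most $n^{-2aq-3}$ for all $q>K$, if $K$ is large enough.

Suppose instead that $\eta_0^q<n^{-1/2}$. By (3), every configuration has probability at most $n^{-\gamma}$, for a constant $\gamma\in(0,1/2]$. By (A3), the mean of the $\theta_x$ is bounded away from the uniform law. Hence, for some $c'>0$, the configurations whose $\theta_x$ is at total variation distance at least $c'$ from uniform have total probability at least $2c'$. As long as fewer than $c'n^\gamma$ of them have been seen, each observation reveals a new one with probability at least $c'$. So at least $c'n^\gamma$ are seen, except with probability $e^{-cn}$. Then (9) is at most $n^{Aq/2}e^{-cn^\gamma}$.

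There are $e^{O(\log^2n)}$ pairs $(i,S)$ with $q\le B\log n$. Summing the bounds over them proves the claim. ■

Now fix a DAG $m$. Call a node *heavy* if it has more than $K$ parents in $m$, and *light* otherwise. Let $\mathcal S^\circ$ consist of the sets in $\mathcal S(m)$ with a light sink, and put

$$\mathcal S^+=\mathcal S^\circ\setminus\mathcal S(m_*),\qquad\mathcal S^-=\mathcal S(m_*)\setminus\mathcal S^\circ.$$

A *fault* with ends $i,j$ is one of two things: an edge $i-j$ of $m_*$ whose ends are not adjacent in $m$, or a triple $i-w-j$ that is unshielded in both graphs and is a collider in exactly one. Each node is an end of at most $\Delta^2$ possible faults. We use four counts:

- $s$ is the size of the set $E$ of pairs in $\mathcal S^+$, which are the spurious arcs into light nodes;
- $v$ is the number of other sets in $\mathcal S^+$;
- $b$ is the number of faults with two light ends;
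- $k$ is the number of arcs into heavy nodes.

Put $u=v+b+k$ and $t=s+u$. The *type* of $m$ consists of $\mathcal S^\circ$, the arcs into heavy nodes, and $b$. Writing $H_Q(S)=H(Q_S)$, define

$$\varphi(Q)=\sum_{i\text{ heavy}}Q\log P(\xi_i\mid\xi_{\mathrm{Pa}_m(i)})-\sum_{S\in\mathcal S^+}\tilde H_Q(S)+\sum_{S\in\mathcal S^-}\tilde H_Q(S).\tag{10}$$

This function depends only on the type.

For $Q\in\mathcal K$, let $Q'$ be the distribution on the graph $m$ with the tables of $Q$ at light nodes and those of $P$ at heavy nodes. By (1),

$$\varphi(Q)=Q\log Q'+\sum_iH_Q(\xi_i\mid\xi_{\mathrm{Pa}_{m_*}(i)}).$$

The first term is at most $Q\log Q$, and the second is at most $-Q\log P$. Therefore

$$\varphi(Q)\le\mathrm{KL}(Q\|P)\quad(Q\in\mathcal K),\qquad\varphi(P)=-\mathrm{KL}(P\|P_m).\tag{11}$$

**Lemma 8** *Assume (A1) and (A2).*

1. *$|\mathcal S^-|\le C_0(b+k)$ and $v\le C(s+b+k)$. In particular, if $t=0$ then $m$ is equivalent to $m_*$.*
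2. *At most $C^{s+b+k}N^{2s+b+2k}/s!$ types have given values of $s,b,k$.*
3. *$\mathrm{KL}(P\|P_m)\ge cb$.*
4. *$\sum_{\{i,j\}\in E}I(\xi_i;\xi_j)\le Cu$.*

**Proof** Suppose that $S\in\mathcal S(m_*)$ contains no heavy node and does not contain both ends of any fault. Let $w$ be its sink in $m_*$, and let $j$ be its last element in a topological order of $m$. Every edge of $m_*$ within $S$ is present in $m$. If some $i\in S\setminus\{j\}$ were not adjacent to $j$ in $m$, then $i\to w\leftarrow j$ would be an unshielded collider of $m_*$. Since $w\to j$ in $m$, this triple would be a fault. Hence $S\in\mathcal S^\circ$. Each node lies in at most $C_0=(\Delta+1)2^\Delta$ sets of $\mathcal S(m_*)$, and the bound on $|\mathcal S^-|$ follows.

Let $W$ consist of the heavy nodes, the ends of the pairs in $E$, and the ends of the $b$ faults. Let $W'$ be $W$ together with its neighbours in $m_*$, so that $|W'|\le C(s+b+k)$.

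If $S$ avoids $W$, the subgraphs induced on $S$ by $m$ and $m_*$ are equivalent. So $S\in\mathcal S^\circ$ if and only if $S\in\mathcal S(m_*)$. If $S\in\mathcal S^\circ$ meets $W$, its sink lies in $W'$, because every spurious arc points into $W$. Thus $v\le2^K|W'|$, which completes part 1.

The same observations show that the type is determined by four choices:

- the directed pairs of $E$, in at most $N^{2s}/s!$ ways;
- the $b$ faults, in at most $(\Delta^2N)^b$ ways;
- the arcs into heavy nodes, in at most $N^{2k}$ ways;
- the presence and direction in $m$ of each edge of $m_*$ that meets $W'$, in at most $3^{\Delta|W'|}$ ways.

This proves part 2.

For part 3, fix a topological order of $m$. The chain rule gives

$$\mathrm{KL}(P\|P_m)=\sum_jI(\xi_j;\text{ all earlier variables}\mid\xi_{\mathrm{Pa}_m(j)}).$$

Take a fault with light ends $i,j$, where $j$ is the later one. If it is a triple, its middle node lies in $\mathrm{Pa}_m(j)$ exactly when the triple is not a collider in $m$, that is, exactly when it is a collider in $m_*$. So for either kind of fault, (A2) shows that the $j$th term is at least $\delta_K$. At least $b/\Delta^2$ different nodes $j$ arise in this way.

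Finally, $-\tilde H_P(\{i,j\})=I(\xi_i;\xi_j)$. At $Q=P$, the terms of (10) not indexed by $E$ total $O(u)$. Since $\varphi(P)\le0$, part 4 follows. ■

The next proof builds on two classical ideas: information projection onto convex sets (Csiszár, 1984) and mixtures of likelihood ratio martingales (Robbins, 1970). Its purpose is to lose only a factor $CL^{\kappa/2}$ per spurious edge, without assuming that $m$ includes $P$.

**Lemma 9** *Assume (A1) and (A2). For each type with $t\ge1$ there is a nonnegative martingale $M_n$ of mean one such that, on $T_\nu$ and throughout the block,*

$$e^{n\varphi(\hat P_n)}\le C^t\,L^{\kappa s/2}\,e^{Cu(\log L)^2}\,\zeta_s\,M_n.$$

*Here $\zeta_s=1$ if $s\le\nu^{1/3}$, and $\zeta_s=L^{Cs}$ otherwise.*

**Proof** *Step 1: the curvature of $\varphi$.* For $Q,R\in\mathcal K$, let

$$\mathrm{rem}(Q,R)=\varphi(Q)-\varphi(R)-\varphi'(R)(Q-R).$$

With $f(S)=\mathrm{KL}(Q_S\|R_S)$, formula (10) gives $\mathrm{rem}(Q,R)=\sum_{\mathcal S^+}\tilde f(S)-\sum_{\mathcal S^-}\tilde f(S)$. Each term is at most $C\sum_x(Q_S(x)-R_S(x))^2$ in absolute value.

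For the pairs in $E$ we need a finer bound. Put $\rho_{ij}=I(\xi_i;\xi_j)^{1/2}$. Pinsker's inequality and (3) give $1/P_{ij}\le(1+C\rho_{ij})/(P_iP_j)$. By (6) and (7),

$$\tilde f(\{i,j\})\le C|(Q-R)(\psi_i\otimes\psi_j)|^2+C\rho_{ij}\big(|(Q-R)\psi_i|^2+|(Q-R)\psi_j|^2\big)+C/\nu.$$

With this constant $C$, let $G$ be the vector of all the functions $(C\rho_{ij})^{1/2}\psi_i$ and $(C\rho_{ij})^{1/2}\psi_j$, for $\{i,j\}\in E$. The matrix $\Sigma=P(GG^\top)$ has trace at most $C\tau$, where $\tau=\sum_E\rho_{ij}\le Cs$. By Lemma 8(4),

$$\tau\le\sqrt{Csu}\le\frac{s}{\log L}+Cu\log L.\tag{12}$$

*Step 2: separating the directions of small variance.* Suppose first that $s\le\nu^{1/3}$. Express $G$ in an orthonormal eigenbasis of $\Sigma$. Let $Y$ consist of the coordinates with eigenvalue at most $1/16$. At most $C\tau$ coordinates are left over.

For $Q\in\mathcal K$, the Frobenius norm of $Q(GG^\top)-\Sigma$ is at most $C\varepsilon\tau$, which is below $1/16$ for large $\nu$. So if $g$ is the inner product of $Y$ with a unit vector, then $Qg^2\le1/8$ for all $Q\in\mathcal K$. By Cauchy–Schwarz,

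$$(Qg-Rg)^2\le2(Qg^2+Rg^2)\sum\big(\sqrt Q-\sqrt R\big)^2\le\tfrac12\mathrm{KL}(Q\|R).$$

Hence

$$2|(Q-R)Y|^2\le\mathrm{KL}(Q\|R)\qquad(Q,R\in\mathcal K).\tag{13}$$

If $s>\nu^{1/3}$, let $Y$ be empty, so that (13) is trivial.

Let $U$ be the vector formed by the remaining coordinates of $G$, together with suitable constant multiples of the functions $\psi_i\otimes\psi_j$ for $\{i,j\}\in E$ and of the indicators of $\{\xi_S=x\}$ for the other sets $S\in\mathcal S^+\cup\mathcal S^-$. Step 1 gives

$$\mathrm{rem}(Q,R)\le|(Q-R)U|^2+|(Q-R)Y|^2+Ct/\nu.\tag{14}$$

Both $U$ and $Y$ have dimension at most $Ct$. If $s\le\nu^{1/3}$, the dimension $p$ of $U$ is at most $\kappa s+Cu+C\tau$.

For $Q\in\mathcal K$, the vector $QU$ lies within distance $C\sqrt{tL/\nu}$ of $PU$. Cover this ball by at most $(C\sqrt L)^p$ closed balls of radius $\sqrt{t/\nu}$. Their nonempty preimages in $\mathcal K$ are compact and convex; call them *cells*. By (12), the number of cells is at most

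$$C^tL^{\kappa s/2}e^{Cu(\log L)^2}\zeta_s.\tag{15}$$

*Step 3: projection.* Let $J(Q)=\mathrm{KL}(Q\|P)-\varphi(Q)$, which is nonnegative by (11). Suppose that $R$ minimizes $J$ on a compact convex subset of $\mathcal K$, and let $Q$ belong to that subset. The derivative of $J$ at $R$ in the direction $Q-R$ is nonnegative. It would be $-\infty$ if $Q$ charged a point outside the support of $R$, so this does not happen. The derivative then equals $(Q-R)\log(R/P)-\varphi'(R)(Q-R)$, and its nonnegativity is equivalent to

$$J(Q)\ge J(R)+\mathrm{KL}(Q\|R)-\mathrm{rem}(Q,R).\tag{16}$$

Fix a cell, and let $\bar R$ minimize $J$ on it. By (13), (14) and (16), every $Q$ in the cell satisfies

$$J(Q)\ge|(Q-\bar R)Y|^2-Ct/\nu.$$

For each integer vector $z$, consider the part of the cell where $\sqrt\nu\,(Q-\bar R)Y$ lies in the closed unit cube centred at $z$. If this part is nonempty, let $R_z$ minimize $J$ on it. Then $J(R_z)\ge|z|^2/(4\nu)-Ct/\nu$. For $Q$ in the same part, (14) gives $\mathrm{rem}(Q,R_z)\le Ct/\nu$. Applying (16) again,

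$$\varphi(Q)=\mathrm{KL}(Q\|P)-J(Q)\le Q\log\frac{R_z}{P}-\frac{|z|^2}{4\nu}+\frac{Ct}\nu.$$

So whenever $\hat P_n$ lies in the cell,

$$e^{n\varphi(\hat P_n)}\le C^t\sum_ze^{-|z|^2/4}\prod_{l=1}^n\frac{R_z(X_l)}{P(X_l)}.$$

Each product is a martingale of mean one, and $\sum_ze^{-|z|^2/4}\le C^t$. Sum over the cells, use (15), and normalize. ■

**Lemma 10** *Assume (A1), and let $1\le g=O(\log\nu)$.*

1. *If $\xi_i,\xi_j$ are independent, then $\Pr(|Z_{ij}(\nu)|^2\ge2g)\le Cg^{\kappa/2-1}e^{-g}$.*
2. *If $i\ne j$ range over $q\ge2$ roots of $m_*$, then*
$$\Pr\Big(\max_{i,j}|Z_{ij}(\nu)|^2\ge2g\Big)\ge c\min\{q^2g^{\kappa/2-1}e^{-g},\,1,\,q/\sqrt g\},\tag{17}$$
$$\Pr\Big(\max_{\nu\le n<2\nu}\max_{i,j}|Z_{ij}(n)|^2\ge2g\Big)\ge c\min\{q^2g^{\kappa/2}e^{-g},\,1,\,q/\sqrt g\}.\tag{18}$$

**Proof** We use the following case of the Cramér-type theorem of Feller (1943). Let $V$ have variance one and be a sum of independent centred terms, each bounded by $C\nu^{-1/2}$. Then $\Pr(V\ge y)\asymp y^{-1}e^{-y^2/2}$, uniformly for $1/2\le y\le C\sqrt{\log\nu}$. Put $x=\sqrt{2g}$ and $p=x^{-1}e^{-g}$.

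For part 1, take a $g^{-1/2}$-net of the unit sphere in $\mathbb R^\kappa$ with at most $Cg^{(\kappa-1)/2}$ points. If $|Z_{ij}(\nu)|\ge x$, then $\langle w,Z_{ij}(\nu)\rangle\ge x(1-1/(2g))$ for some $w$ in the net. Each of these events has probability at most $Cp$.

For part 2, choose a set of order $g^{(\kappa-1)/2}$ unit vectors $w$ that are $g^{-1/2}$-separated and have nonnegative inner products. For (17) use the single time $n=\nu$. For (18) use the times $n=\nu+l\lfloor\nu/g\rfloor$ with $0\le l<\lfloor g\rfloor$. Let $\Xi$ count the choices of pair, direction and time for which $V=\langle w,Z_{ij}(n)\rangle\ge x$. Each choice succeeds with probability of order $p$. So $\mu=\mathbb E\,\Xi$ has the order of the first entry of the relevant minimum.

If two such variables have correlation $\varrho\ge0$, Feller's estimate for their normalized sum gives

$$\Pr(V\ge x,\ V'\ge x)\le Cx^{-1}e^{-x^2/(1+\varrho)}\le Cp\,e^{-g(1-\varrho)/2}.$$

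Roots are mutually independent, and there are three contributions to $\mathbb E\,\Xi^2$.

- Disjoint pairs give independent events and contribute at most $\mu^2$.
- Pairs sharing exactly one node have $\varrho=0$, so the joint probability is at most $Cxp^2$. They contribute at most $C\mu^2x/q$.
- For the same pair and $n\le n'$, we have $\varrho=\langle w,w'\rangle\sqrt{n/n'}$. Thus $1-\varrho\ge c(|w-w'|^2+(n'-n)/\nu)$. By the separation of the directions and times, these terms contribute at most $C\mu$.

The inequality $\Pr(\Xi>0)\ge\mu^2/\mathbb E\,\Xi^2$ completes the proof. ■

**Proof of Theorem 3: sufficiency.** Put

$$C_1=C_0(r-1)^{\Delta+1},\qquad C_2=a\Delta+C_1/2,\qquad A=C_2+2a+1.$$

Take $K$ from Lemma 7, and work on the part of $T_\nu$ where that lemma applies. A maximizer has no node with more than $B\log n$ parents, because deleting all arcs into such a node would increase the criterion. We may therefore ignore those DAGs.

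For each remaining $m$ with $t\ge1$, we must show that

$$\mathrm{odds}_n(m)=\pi_n^{|m|-|m_*|}\frac{\mathtt{score}(D_n|m)}{\mathtt{score}(D_n|m_*)}<1.$$

Let $d=\sum_{\mathcal S^+}(r-1)^{|S|}-\sum_{\mathcal S^-}(r-1)^{|S|}$. By (1), (2), (5) and Lemma 7,

$$\log\frac{\mathtt{score}(D_n|m)}{\mathtt{score}(D_n|m_*)}\le n\varphi(\hat P_n)-\frac d2\log n-Ak\log n+Ct.$$

Lemma 8 gives $d\ge\kappa s+v-C_1(b+k)$. An edge of $m_*$ that is missing from $m$ is either counted in $b$ or has a heavy end, so $|m|-|m_*|\ge s-b-\Delta k$. Hence

$$\mathrm{odds}_n(m)\le C^t\big(\pi_\nu\nu^{-\kappa/2}\big)^s\,\nu^{-v/2+C_2b-(2a+1)k}\,e^{n\varphi(\hat P_n)}.\tag{19}$$

Call a type with $t\ge1$ *remote* if $b\ge t\nu^{-2/5}$. By (10), Lemma 7 and Lemma 8(3), a remote type satisfies

$$n\varphi(\hat P_n)\le-cnb+Ct\sqrt{n\log n}\le-ct\nu^{3/5}.\tag{20}$$

Its odds are therefore less than one.

For the other types, $\nu^{(C_2+a+1)b}\le2^t$. By (19) and Lemma 9, the odds of each such type are dominated by a nonnegative martingale. By Lemma 8(2), the means of these martingales, summed over the types with given $s,v,b,k$, total at most

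$$\frac{(C\lambda_\nu)^s\zeta_s}{s!}\Big(Ce^{C(\log L)^2}\nu^{-1/2}\Big)^u\le\frac{(C\lambda_\nu)^s\zeta_s}{s!}\,\nu^{-u/3}.$$

Either hypothesis of the theorem implies $\lambda_\nu\le\log\nu$ for large $\nu$. So the terms with $s>\nu^{1/3}$ sum to at most $1/\nu$. Add the martingales and apply Ville's inequality. The probability that some DAG attains odds at least one during the block, on the event where we are working, is at most

$$\underbrace{C\nu^{-1/3}e^{C\lambda_\nu}}_{\text{types with }u\ge1}\ +\ \underbrace{e^{C\lambda_\nu}-1+1/\nu}_{\text{types with }u=0}.\tag{21}$$

The condition $\sum\lambda_n/n<\infty$ is equivalent to $\sum_j\lambda_{2^j}<\infty$. Under it, (21) is summable along $\nu=2^j$. So are (4) and the exceptional probability in Lemma 7. The Borel–Cantelli lemma gives part 1.

For part 2, take $\nu=n$. The first term of (21) tends to zero because $\lambda_n=o(\log n)$. If $u=0$, then $\mathcal S^-=\emptyset$ and $\mathcal S^+=E$, and by Lemma 8(4) every pair in $E$ is independent. In that case

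$$\mathrm{odds}_n(m)=\prod_{\{i,j\}\in E}\pi_ne^{\tilde F_n(\{i,j\})}.$$

Apply (8) and Lemma 10(1) with $g=\frac\kappa2\log n-\log\pi_n-C$, which is of order $\log n$. The probability that any independent pair gives a factor of at least one is $O(\lambda_n/\log n)+o(1)$. This tends to zero. ■

**Proof of Theorem 3: necessity.** Adding an arc between two roots $i,j$ of $m_*$ gives a non-equivalent DAG with odds $\pi_ne^{\tilde F_n(\{i,j\})}$. Let $g=\frac\kappa2\log\nu-\log\pi_\nu+C$ with $C$ large. By (8), on $T_\nu$ the event $\mathcal E_n$ fails whenever $|Z_{ij}(n)|^2\ge2g$ for two roots $i,j\le N_\nu$.

If $\lambda_\nu\ge c\log\nu$ along a subsequence, then $N_\nu\ge\nu^{1/5}$ eventually along it. By (A4) and (17), $\Pr(\mathcal E_\nu^c)$ is then bounded away from zero. So the condition in part 2 is necessary.

Now suppose that $\sum_j\lambda_{2^j}=\infty$. Let $\sigma_j$ be the number of roots among the first $N_{2^j}$ nodes for $j\ge1$, and set $\sigma_0=0$. Put $q_j=\sigma_j-\sigma_{j-1}$ and $\omega_j=\pi_{2^j}(j2^{-j})^{\kappa/2}$. By (A4), $\sum\omega_j\sigma_j^2=\infty$. Since $\omega_{j+1}\le\frac34\omega_j$ for $j\ge8$,

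$$\sqrt{\omega_j}\,\sigma_j\le C\sum_{l\le j}(3/4)^{(j-l)/2}\sqrt{\omega_l}\,q_l.$$

Convolution with a summable sequence is bounded on $\ell^2$, so $\sum\omega_jq_j^2=\infty$. The indices with $q_j<j$ contribute a finite amount to this sum.

For each other large index, apply (18) with $\nu=2^j$ to the $q_j$ new roots. We obtain events of probability at least $c\min(\omega_jq_j^2,1)$. They are independent, because they involve disjoint sets of roots. Almost surely infinitely many of them occur. Together with (4), this shows that $\mathcal E_n$ fails infinitely often. ■

Corollary 4 follows because $\lambda_n\asymp(\log n)^{2\beta+\kappa/2}$ in its setting.

**Proof of Theorem 5.** On $T_\nu$, formulas (5) and (6) give

$$F_n(S)=n\hat P_n\log P_S-\tfrac12(r^{|S|}-1)\log n+O(L).$$

Substitute this in (2). Only $h$ terms survive in the log score ratio, which therefore equals

$$n\hat P_n\log\frac{P_{m_2}}{P_{m_1}}+\frac{\dim m_1-\dim m_2}2\log n+O(hL).$$

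The first term vanishes if both models include $P$. In general, replacing $\hat P_n$ by $P$ changes it by $O(hn\varepsilon)$. This proves parts 1 and 2. For the other Dirichlet priors, Stirling's formula shows that on $T_\nu$ each local log score differs from the BDeu one by $O(1)$. Since $h\le CN_n$, the last assertion of the theorem follows.

For the upper bound in part 3, there are no heavy nodes, so $s=s(m)$ and $\mathcal R_n(m)=n\varphi(\hat P_n)+O(t)$. The bound (20) now holds without Lemma 7, and it makes $\mathcal R_n(m)$ negative for remote types.

For the other types, Lemma 8(1) gives $t\le Cs$, and also $N^b\le2^t$. So at most $C^sN^{2s}$ of them have a given $s$. By Lemma 9, each satisfies $e^{\mathcal R_n(m)}\le e^{Cs(\log L)^2}M_n$. Fix $\gamma\in(0,1)$. By Ville's inequality, the probability that $T_\nu$ holds and $\mathcal R_n(m)\ge(1+\gamma)sL$, for some such $m$ and some $n$ in the block, is at most

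$$\sum_{s\ge1}\big(N^2e^{-(1+\gamma/2)L}\big)^s\le2(\log\nu)^{-1-\gamma/2}.$$

This is summable along $\nu=2^j$, which proves the upper bound.

For the lower bound, add one arc between two roots $i,j$. By (8), the resulting DAG has $s=1$ and $\mathcal R_n=\frac12|Z_{ij}(n)|^2+O(1)$. Fix an integer $D\ge2$ and let $n_l=D^l$. Apply (17) to the observations numbered $n_{l-1}+1,\dots,n_l$, using all roots among the first $N_{n_l}$ nodes and $g=(1-\gamma)L_{n_l}$. The resulting events are independent, and by (A4) they have probability at least $c/l$. So infinitely many occur.

By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $|Z_{ij}(n_{l-1})|\le C\sqrt{L_{n_l}}$ for all these pairs, with $C$ independent of $D$. Hence, infinitely often,

$$\max_{i,j}\frac{|Z_{ij}(n_l)|}{\sqrt{L_{n_l}}}\ge\sqrt{2(1-\gamma)(1-1/D)}-\frac{C}{\sqrt D}.$$

Let $D\to\infty$ and $\gamma\to0$. ■

**Proof of Theorem 6.** For part 1, we have $t\le CN=o(\log n)$. So a type with $t\ge1$ that is not remote has $b=0$, and hence $d\ge s\ge1$. By Theorem 5(3) and (20), the BDeu log score of $m_*$ eventually exceeds that of every non-equivalent DAG in $\mathcal M_{n,K}$ by at least $\frac13\log n$. Changing the prior alters each log score by $O(N_n)=o(\log n)$, which proves part 1.

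For part 2, label the values $\pm1$, and name the nodes $y,y',z_0,w_1,z_1,w_2,z_2,\dots$ in this order. The arcs are

$$y\to z_0\leftarrow y',\qquad z_{l-1}\to w_l,\qquad z_{l-1}\to z_l,\qquad w_l\to z_l\qquad(l\ge1).$$

Let $P(y=1)=P(y'=1)=2/3$ and $P(z_0=1\mid y,y')=(5+y+y')/8$. For a constant $J\ge1$ to be chosen, let

$$P(w_l,z_l\mid z_{l-1})\propto\exp\{(2+z_{l-1})(w_l+z_l)+Jw_lz_l\}.$$

Condition (A1) is clear. All means are bounded below by a positive constant, which gives (A3).

To check (A2), condition on any value of $\xi_S$. Each triangle $\{z_{l-1},w_l,z_l\}$ carries an Ising model with couplings $1,1,J$, and the rest of the network affects only its external fields. Fixing one spin leaves the coupling of the other two unchanged. Summing it out can only increase that coupling, because $\log\cosh$ is convex. So adjacent nodes in a triangle have a conditional odds ratio bounded away from one.

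The table of $z_0$ gives the same conclusion for $(y,z_0)$ and $(y',z_0)$, and for $(y,y')$ when $z_0\in S$. The conditional cell probabilities are at least $\eta_0^2$, so all these conditional correlations are bounded away from zero.

Every unshielded non-collider has some $z_l$ as its middle node, and $z_l$ separates its ends. If $z_l\notin S$, the conditional correlation of the ends is the product of their correlations with the binary variable $z_l$. This proves (A2).

Put $\chi(S)=\sum_x\log P_S(x)\le0$. On $T_\nu$, Stirling's formula shows that the $Beta(\beta,\beta)$ local log score of a node $i$ with parent set $S$ is, uniformly for $|S|\le2$,

$$f_n(S\cup\{i\})-f_n(S)-\beta\chi(S)+o(1).\tag{22}$$

Here $f_n(S)=-nH(\hat P_{n,S})+(\beta-\tfrac12)\chi(S)+2^{|S|}(c_\beta-\tfrac12\log n)$, and $c_\beta$ is a real constant.

No DAG equivalent to $m_*$ has $\{w_l,z_l\}$ as a parent set. Such a set could belong only to $z_{l-1}$. To avoid new unshielded colliders we would then need $z_l\to z_{l-1}\to\dots\to z_0$, and this creates the new collider $z_1\to z_0\leftarrow y$.

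The possible parent sets are therefore the empty set, singletons, $\{y,y'\}$, $\{z_{l-1},w_l\}$ and $\{z_{l-1},z_l\}$. For all of these, $\chi\ge-C_3$ with $C_3$ independent of $J$. On the other hand, $P(w_l\ne z_l)\le e^{-2J}$, so $\chi(\{w_l,z_l\})\le-4J$.

Let $q=\lfloor(N_n-3)/2\rfloor$. Define $m'$ by the arcs

$$z_l\to w_l,\quad z_l\to z_{l-1},\quad w_l\to z_{l-1}\quad(1\le l\le q),\qquad z_0\to y,\quad z_0\to y',\quad y\to y',$$

together with $z_q\to w_{q+1}$ if that node is observed. Each node of $m'$ has at most two parents. Also $|m'|=|m_*|+1$ and $\mathcal S(m')=\mathcal S(m_*)\cup\{\{y,y'\}\}$.

Empirical mutual information is nonnegative, so $\tilde f_n(\{y,y'\})\ge-\frac12\log n-C$. By (1) and (22), the log posterior odds of $m'$ against any DAG equivalent to $m_*$ are at least

$$\log\pi_n-\tfrac12\log n+\beta(4Jq-C_3N_n)-o(N_n).$$

Fix $J$ with $\beta(2J-C_3)\ge2$. For large $n$ this expression exceeds $N_n+\log\pi_n-\frac12\log n$. Since $-\log\pi_n=O(\log n)$, it is positive whenever $N_n\ge C\log n$ with $C$ large enough. ■
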